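# Two neurons per layer: minimizers of mean-field ODE-Net under generic perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** ODE-Net is a continuous-depth model of residual networks. When its vector field is nonlinear in the parameters, the learning problem may have no minimizer. The usual remedy replaces the parameter of each layer by a probability measure, which makes the layer infinitely wide. We show that, generically, almost none of this width is used. Take a two-layer network whose activation is analytic, nonconstant, bounded and Lipschitz, such as $\tanh$. Add to the weight decay a small smooth function of depth and parameter, chosen from a fixed dense $G_\delta$ set. Then, for every compactly supported data distribution and every nonnegative $C^2$ loss, every minimizer has at most two atoms at almost every depth. The bound does not depend on the dimension or on the number of samples. Secondly, for finite data in dimension at least two and without kinetic regularization, the weight decay can be left untouched: after a random analytic perturbation of the neuron, almost surely at most two nonzero atoms occur at almost every depth. The problem with no perturbation at all remains open.

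**Keywords:** Deep Learning, ResNet, ODE-Net, Young measure, Goh condition.

## 1 Introduction

A residual network has two sizes, its depth and its width. Letting the depth tend to infinity turns the network into an ODE, called *ODE-Net*, and turns learning into an optimal control problem. The first questions about this problem are whether it has a solution and what kind of network the solution is.

Isobe and Okumura [18] proved that a minimizer exists if the vector field is linear in the parameters. For nonlinear networks they proposed a *mean-field* network, whose layers are probability measures on the parameter space [18, Section 6.1]. This restores existence. However, the solution may now have infinitely many neurons in each layer, so it seems to say little about networks of finite width.

The purpose of this paper is to determine how many neurons the solution has. For a generic problem the answer is at most two per layer, however complicated the data are.

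### 1.1 Target problems and main results

Let $\mathcal C$ be the Fréchet space of smooth functions on $[0,T]\times\mathbb R^m$ that are bounded together with each of their derivatives.

**Problem 1.1 (Mean-field learning problem).** Let $\lambda\ge0$, $\epsilon>0$ and $\rho\in\mathcal C$. Let $\mathcal Y\subset\mathbb R^d$ be compact, and let $\mu_0$ be a compactly supported probability measure on $\mathbb R^d\times\mathcal Y$. Minimize

$$
J(\vartheta)=\int\ell\,d\mu_T+\int_0^T\!\!\int_{\mathbb R^m}\Big(\frac\lambda2\int|v(x,\theta)|^2d\mu_t(x,y)+\frac\epsilon2|\theta|^2+\rho(t,\theta)\Big)d\vartheta_t(\theta)\,dt
$$

over Borel families $\vartheta=(\vartheta_t)$ of probability measures on $\mathbb R^m$ with $\iint|\theta|^2d\vartheta_t\,dt<\infty$, subject to

$$
\partial_t\mu_t+\operatorname{div}_x\big(\mathcal V(x,\vartheta_t)\mu_t\big)=0,\qquad \mu_t|_{t=0}=\mu_0,\qquad \mathcal V(x,\vartheta_t)=\int v(x,\theta)\,d\vartheta_t(\theta). \tag{1.1}
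$$

**Remark 1.2.** We call $\vartheta$ *ordinary* if $\vartheta_t$ is a Dirac mass for a.e. $t$. For $\rho=0$ and ordinary $\vartheta$, this is the kinetic regularized problem of [18]. Our $J$ is its Young measure relaxation, so the kinetic term is the average of $|v|^2$ and not $|\mathcal V|^2$. For $\lambda=0$ and $\rho=0$, it is the mean-field functional of [17].

We impose the following conditions on $\ell$ and $v$.

**Assumption 1.3.** The loss $\ell$ is nonnegative, and $\ell,\nabla_x\ell,\nabla_x^2\ell$ are continuous. The network $v:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ is real analytic, with $|v|\le C(1+|\theta|)$ and $|D_xv|\le C(1+|\theta|^2)$.

**Assumption 1.4.** There are a vector field $v_0$ and an analytic, nonpolynomial function $\sigma$ such that the family $\{v(\bullet,\theta)\}$ contains all the fields

$$x\mapsto v_0(x)+a\,\sigma(w\cdot x+b),\qquad a,w\in\mathbb R^d,\ b\in\mathbb R.$$

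Both hold for two-layer networks of any width with the activations $\tanh$, logistic, $\operatorname{erf}$ or $\arctan$. The main example is a single neuron $v=a\tanh(w\cdot x+b)$. In that case the points of $\operatorname{supp}\vartheta_t$ are the neurons of the layer at depth $t$.

**Theorem 1.5 (Two-neuron law).** *For each $T>0$ and $m\geq1$ there is a dense $G_\delta$ set $\mathcal G\subset\mathcal C$ with the following property. Let $\rho\in\mathcal G$ and $\epsilon>\sup\|\nabla^2_\theta\rho\|$. Let $d$, $\lambda$ and $\mu_0$ be arbitrary, and let Assumptions 1.3 and 1.4 hold. Then Problem 1.1 has a minimizer, and every minimizer satisfies*

$$\#\operatorname{supp}\vartheta_t\le2\quad\text{for a.e. }t\in[0,T].$$

A single perturbation, as small as desired in any $C^n$ norm, therefore works for all data, losses and networks at once. The condition on $\epsilon$ keeps the regularizer strictly convex.

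As a consequence, one scalar gate is enough to recover existence with finitely many parameters per layer.

**Corollary 1.6 (Existence and condensation).** *Assume the hypotheses of Theorem 1.5.*

1. *Restrict Problem 1.1 to $\vartheta_t=\alpha_t\delta_{\theta_t^+}+(1-\alpha_t)\delta_{\theta_t^-}$, that is, to the networks*
$$\dot x=\alpha_t\,v(x,\theta^+_t)+(1-\alpha_t)\,v(x,\theta^-_t),\qquad \alpha_t\in[0,1].$$
*The restricted problem has a minimizer. Its value equals both $\min J$ and the infimum over ordinary $\vartheta$.*
2. *For every minimizing sequence $(\vartheta^n)$ of Problem 1.1 there are bounded measurable $\theta^\pm$ such that, along a subsequence,*
$$\int_0^T\!\!\int\min_\pm|\theta-\theta_t^\pm|^2\,d\vartheta^n_t(\theta)\,dt\to0.$$

The number two in Theorem 1.5 cannot be replaced by one.

**Proposition 1.7 (Sharpness).** *There are $T,\epsilon,\mu_0,\ell,v$ satisfying Assumptions 1.3 and 1.4 such that, for $\lambda=0$ and every $\rho\in\mathcal C$ with sufficiently small $C^3$ norm, no minimizer of Problem 1.1 is ordinary.*

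One might suspect that Theorem 1.5 is caused by the depth dependence of $\rho$. Our second main result keeps plain weight decay and perturbs the neuron instead. With independent standard Gaussian vectors $g_\beta\in\mathbb R^d$, indexed by multi-indices, set

$$G(\xi)=e^{-|\xi|^2}\sum_\beta g_\beta\frac{\xi^\beta}{\sqrt{\beta!}},\qquad \xi=(x,\theta).$$

**Theorem 1.8 (Plain weight decay).** *Let $d\ge2$, $\lambda=0$ and $\rho=0$. Let $\bar v$ be a network as in Assumption 1.3 with $\bar v(\bullet,0)=0$, and put $v=\bar v+\delta|\theta|^2G$. Almost surely the following holds for all $\delta\ne0$, all $\epsilon,T>0$, all losses as in Assumption 1.3, and all finitely supported $\mu_0$. Problem 1.1 has a minimizer, and every minimizer satisfies*

$$\#\big(\operatorname{supp}\vartheta_t\setminus\{0\}\big)\le2\quad\text{for a.e. }t\in[0,T].$$

### 1.2 Contributions of the paper

For $N$ samples, Carathéodory's theorem provides *some* minimizer with at most $Nd+2$ atoms per layer; this is the classical bound for relaxed controls [26]. For data of infinite support it gives no bound. Theorem 1.5 gives the bound two, for *every* minimizer and all data, at the price of a generic perturbation. To our knowledge, no bound independent of the data was known for small regularization.

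The phenomenon is due to depth. To see this, replace the flow by the single step $x\mapsto x+\mathcal V(x,\vartheta)$, with $\tanh$ neurons, squared loss and $\lambda=0$. Networks with $k$ neurons have finite VC dimension [20]. Hence there are finitely many samples $(x_i,x_i\pm e_1)$ which no such network fits with all errors below one, although a wider network interpolates them [21, Theorem 5.1]. For small $\epsilon$ and every uniformly small $\rho$, each minimizer of this shallow problem has more than $k$ atoms.

In a deep network, neurons that are used together can also be used one after another. Optimality under such reorderings is an additional equation, which we show cannot generically persist for three neurons.

### 1.3 Organization of the paper

Section 2 reviews earlier work. Section 3 proves that minimizers exist and are bounded, and collects two facts from algebraic geometry. Section 4 derives optimality conditions. Theorem 1.5 and Corollary 1.6 are proved in Section 5, and Theorem 1.8 in Section 6. Section 7 lists what remains open. Appendix A proves Proposition 1.7.

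## 2 Background and related works

### 2.1 Existence results and mean-field networks

ODE-Net was developed in [9, 16], and E, Han and Li [12] formulated its learning as a mean-field control problem. Minimizers are known to exist under an $H^1$ penalty in depth [24], under a large $L^2$ penalty [7], and for networks linear in the parameters [18].

Measure-valued layers are studied in [4, 11, 17, 19]. Isobe [17] proves existence for this model; our Lemma 3.1 is the same standard argument. Daudin and Delarue [11] add an entropy and prove uniqueness and stability for generic data. Their minimizers have positive densities, so the question of counting neurons does not arise.

For shallow networks, sparsity bounds grow with the sample size [3]. Esteve-Yagüe and Geshkovski [13] prove sparsity in *depth* for ODE-Net with an $L^1$ penalty, whereas our results concern width.

### 2.2 Generic properties in optimal control

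The reordering condition is due to Goh [15]; see also [1, Chapter 20]. The closest earlier results are those of Bonnard and Kupka [6] and of Chitour, Jean and Trélat [10]. The latter show that generic control-affine systems with at least two controls have no nontrivial singular trajectories satisfying the Goh condition. The idea that this condition is generically overdetermined comes from these works.

They treat finitely many vector fields on a finite-dimensional space and perturb the fields themselves. In Theorem 1.5 the state is infinite-dimensional and no vector field is perturbed. Moreover, the active fields move within a continuum, and neither their number nor their regularity in $t$ is known beforehand.

Rougher perturbations behave differently. Stegall's principle [22] yields ordinary minimizers after a linear perturbation that is small only in $L^2$, and Bressan [8] obtains extremal solutions of differential inclusions from generic continuous directions. By Proposition 1.7, small smooth perturbations cannot do this.

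## 3 Preliminaries

### 3.1 Compactness and boundedness

Assumption 1.3 is in force from now on. The field $\mathcal V(\bullet,\vartheta_t)$ has its supremum norm in $L^2(0,T)$ and its Lipschitz constant in $L^1(0,T)$. It therefore has a flow $X_t$, and the solution of (1.1) is $\mu_t=(X_t\times\mathrm{Id})_\#\mu_0$ [2, Proposition 8.1.8].

**Lemma 3.1.** *If $\sup_nJ(\vartheta^n)<\infty$, then a subsequence of $\vartheta^n_t\,dt$ converges narrowly to some $\vartheta_t\,dt$, and each of the four terms of $J$ is lower semicontinuous along it. In particular, a minimizer exists.*

*Proof.* The second moments are bounded, which gives tightness. By Grönwall's inequality the flows $X^n$ are uniformly Lipschitz in $x$. They are also uniformly $\frac12$-Hölder in $t$, so a subsequence converges locally uniformly. Since $v$ grows at most linearly in $\theta$, we may pass to the limit in

$$X^n_t(x)=x+\int_0^t\!\!\int v(X^n_s(x),\theta)\,d\vartheta^n_s\,ds.$$

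Thus the limit is the flow of $\vartheta$. The terms containing $\ell$ and $\rho$ converge. The other two have nonnegative continuous integrands that converge locally uniformly, so they are lower semicontinuous. ∎

**Lemma 3.2.** *For each minimizer there is a ball that contains $\operatorname{supp}\vartheta_t$ for a.e. $t$.*

*Proof.* For $R\ge1$, let $\vartheta^R$ be obtained by moving all mass in $\{|\theta|>R\}$ to $0$. Put $e_R=\iint_{|\theta|>R}|\theta|^2d\vartheta_t\,dt$. By Grönwall's inequality the two flows differ by at most $Ce_R/R$. The moved mass is at most $e_R/R^2$, and $|\nabla_x|v|^2|\le C(1+|\theta|)^3$. Hence

$$0\le J(\vartheta^R)-J(\vartheta)\le e_R\Big(-\frac\epsilon2+\frac CR+\frac CR\iint_{|\theta|\le R}(1+|\theta|)^3d\vartheta_t\,dt\Big).$$

By dominated convergence the bracket tends to $-\epsilon/2$. So $e_R=0$ for large $R$. ∎

### 3.2 Semialgebraic sets and transversality

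We use three standard facts [5, Chapter 2]. A semialgebraic set is a finite union of smooth submanifolds. Its closure is semialgebraic of the same dimension. Its image under a polynomial map is semialgebraic of no larger dimension.

**Lemma 3.3.** *Let $\mathcal N$ be a manifold and $\mathcal X$ a finite-dimensional vector space. Let $c:\mathcal N\times\mathcal X\to\mathbb R^L$ be smooth, and linear and surjective in the second variable. If $Z\subset\mathbb R^L$ is semialgebraic with $\operatorname{codim}Z>\dim\mathcal N$, then $c(\mathcal N,\chi)\cap\overline Z=\emptyset$ for a.e. $\chi\in\mathcal X$.*

*Proof.* Since $c$ is a submersion, $c^{-1}(\overline Z)$ is a finite union of manifolds of dimension less than $\dim\mathcal X$. Its projection to $\mathcal X$ is null. ∎

The next lemma is classical; we include its short proof.

**Lemma 3.4 (Tougeron [25]).** *In the space of polynomials of degree at most $r$ on $\mathbb R^m$ there is an algebraic set $Z_r$ with the following properties.*

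1. *It is invariant under $h\mapsto c\,h(\tau\,\bullet)$ for $c,\tau\ne0$.*
2. *If the Taylor polynomial at $0$ of a smooth function $h$ is not in $Z_r$, then $|\nabla h(\theta)|\ge c|\theta|^r$ near $0$ for some $c>0$.*
3. *$\operatorname{codim}Z_r\to\infty$ as $r\to\infty$.*

*Proof.* Let $\mathfrak m$ be the maximal ideal of $\mathbb R[[\theta]]$, and put $n_s(h)=\dim\mathbb R[[\theta]]/((\nabla h)+\mathfrak m^s)$. The set $Z_r=\{n_r\ge r\}$ is given by a rank condition and satisfies 1.

If $n_r<r$, then $n_s=n_{s+1}$ for some $s<r$, that is, $\mathfrak m^s\subset(\nabla h)+\mathfrak m^{s+1}$. This gives $|\theta|^s\le C|\nabla h|+C|\theta|^{s+1}$, hence 2. It also shows that $n_{s'}=n_s$ for all $s'\geq s$. So truncation maps $Z_{r'}$ into $Z_r$ when $r'>r$.

For any $h$ of degree at most $r$, the polynomial $\tilde h=h+\sum_i\theta_i^{r+1}$ has $n_s(\tilde h)\le r^m$ for all $s$. Indeed, modulo $(\nabla\tilde h)$, each $\theta_i^r$ equals a polynomial of lower degree. Thus, for $r'=r^m+1$, the set $Z_{r'}$ meets the cylinder over each irreducible component of $Z_r$ in a proper algebraic subset. This proves 3. ∎

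## 4 Optimality Conditions

For $(x,p)\in\mathbb R^{2d}$ set

$$H_\theta(x,p)=p\cdot v(x,\theta)-\frac\lambda2|v(x,\theta)|^2-\frac\epsilon2|\theta|^2,\qquad \{f,g\}=\nabla_pf\cdot\nabla_xg-\nabla_xf\cdot\nabla_pg.$$

Fix a minimizer $\vartheta$. For each $(x,y)$ define the costate by

$$\dot P_t=-\int\nabla_xH_\theta(X_t,P_t)\,d\vartheta_t,\qquad P_T=-\nabla_x\ell(X_T,y).$$

Let $\gamma_t$ be the law of $(X_t,P_t)$ under $\mu_0$. These laws are supported in a common compact set. For smooth $g$,

$$\int g\,d\gamma_{t'}-\int g\,d\gamma_t=\int_t^{t'}\!\!\iint\{H_\theta,g\}\,d\gamma_s\,d\vartheta_s(\theta)\,ds. \tag{4.1}$$

Finally, put

$$h_t(\theta)=\int H_\theta\,d\gamma_t-\rho(t,\theta),\qquad \omega_t(\theta,\theta')=\int\{H_\theta,H_{\theta'}\}\,d\gamma_t,$$

$$\Omega_t(\theta_1,\theta_2,\theta_3)=\omega_t(\theta_1,\theta_2)+\omega_t(\theta_2,\theta_3)+\omega_t(\theta_3,\theta_1).$$

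The functions $h_t+\rho(t,\bullet)$ and $\Omega_t$ are real analytic.

**Proposition 4.1 (Pontryagin and Goh conditions).** *For a.e. $t$, every point of $\operatorname{supp}\vartheta_t$ maximizes $h_t$, and $\Omega_t=0$ on $(\operatorname{supp}\vartheta_t)^3$.*

*Proof.* Append the running cost to the state. On $\mathbb R^d\times\mathbb R\ni(x,c)$ consider the fields

$$F_{t,\theta}=\Big(v(x,\theta),\ \frac\lambda2|v(x,\theta)|^2+\frac\epsilon2|\theta|^2+\rho(t,\theta)\Big).$$

Let $\Psi_t$ be the flow of $\int F_{t,\theta}\,d\vartheta_t$. For a fixed label $y$, let $W_t(x,c)$ be the final value of $c+\ell(x,y)$ when this field is followed from time $t$ to time $T$. Then $W_t\circ\Psi_t=W_0$. Along the optimal trajectory $\nabla W_t=(-P_t,1)$, and therefore

$$F_{t,\theta}W_t=\rho(t,\theta)-H_\theta,\qquad [F_{t,\theta},F_{t,\theta'}]W_t=-\{H_\theta,H_{\theta'}\}. \tag{4.2}$$

Let $\eta_t$ be signed measures of total mass zero, with uniformly bounded supports and variations. Suppose that $\vartheta+s\eta\ge0$ for small $s>0$. Let $K_t$ be the pullback of $\int F_{t,\theta}\,d\eta_t$ by $\Psi_t$. The perturbed trajectory is $\Psi_t(\zeta_t)$, where $\dot\zeta=sK_t(\zeta)$. Integrating twice gives

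$$J(\vartheta+s\eta)-J(\vartheta)=-s\int_0^T\!\!\int h_t\,d\eta_t\,dt+s^2\iint_{t'<t}\int(K_{t'}K_tW_0)(x,0)\,d\mu_0\,dt'dt+o(s^2). \tag{4.3}$$

First take $\eta_t=\mathbf 1_E(t)(\delta_\theta-\vartheta_t)$, with $E$ Borel and $\theta\in\mathbb Q^m$. This yields $\sup h_t\le\int h_t\,d\vartheta_t$ for a.e. $t$, which is the first assertion.

Next let $\varphi_1,\varphi_2$ be monomials. Put $\eta^i_t=(\varphi_i-\int\varphi_i\,d\vartheta_t)\vartheta_t$, with corresponding fields $K^i_t$. Let $t_0$ be a Lebesgue point of both maps $t\mapsto K^i_t\in C^1_{\rm loc}$. Take

$$\eta_t=\cos\frac{2\pi(t-t_0)}\tau\,\eta^1_t\pm\sin\frac{2\pi(t-t_0)}\tau\,\eta^2_t\quad\text{on }[t_0,t_0+\tau],$$

and $\eta_t=0$ elsewhere. The first-order term in (4.3) vanishes, so the coefficient of $s^2$ is nonnegative. Dividing it by $\tau^2$ and letting $\tau\to0$ gives

$$\pm\frac1{4\pi}\int\big([K^1_{t_0},K^2_{t_0}]W_0\big)(x,0)\,d\mu_0\ge0.$$

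Brackets commute with pullbacks, so (4.2) yields $\iint\omega_{t_0}\,d\eta^1_{t_0}\,d\eta^2_{t_0}=0$. For a.e. $t_0$ this holds for all pairs of monomials. Hence $\omega_{t_0}(\theta,\theta')=g(\theta)-g(\theta')$ on the support, where $g(\theta)=\int\omega_{t_0}(\theta,\bullet)\,d\vartheta_{t_0}$. The cyclic sums therefore vanish. ∎

The Goh condition carries information only if $\Omega_t\not\equiv0$. This is where universal approximation enters.

**Lemma 4.2.** *Under Assumption 1.4, if $\Omega_t\equiv0$, then $h_t(\theta)=-\frac\epsilon2|\theta|^2-\rho(t,\theta)$.*

*Proof.* The neurons $a\sigma(w\cdot x+b)$ span a dense subspace of $C^1_{\rm loc}(\mathbb R^d;\mathbb R^d)$ [21, Theorem 4.1]. Let $f_1,f_2$ be neurons. Choose $\theta_1,\theta_2,\theta_3$ representing $v_0+s_1f_1$, $v_0+s_2f_2$ and $v_0$. Up to constants,

$$H_{\theta_i}-H_{\theta_3}=s_i(p-\lambda v_0)\cdot f_i-\frac\lambda2s_i^2|f_i|^2,\qquad i=1,2.$$

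Now $\Omega_t=\int\{H_{\theta_1}-H_{\theta_3},H_{\theta_2}-H_{\theta_3}\}\,d\gamma_t$ is a polynomial in $(s_1,s_2)$. Its coefficient of $s_1s_2^2$ gives

$$\lambda\int f_1\cdot\nabla|f_2|^2\,d\gamma_t=0.$$

By density we may take $f_1=\nabla|f_2|^2$. For a suitable neuron $f_2$ this field is nonzero somewhere on the support. Thus $\lambda=0$.

The coefficient of $s_1s_2$ now gives $\int p\cdot(Df_2\,f_1-Df_1\,f_2)\,d\gamma_t=0$, and by density this holds for all smooth $f_1,f_2$. Take $f_1=e_1$, and choose $f_2$ with $\partial_{x_1}f_2=v(\bullet,\theta)$. We obtain $\int p\cdot v(x,\theta)\,d\gamma_t=0$ for all $\theta$. ∎

## 5 Generic Regularization and the Two-Neuron Law

The proof is guided by a count. A layer with $k$ atoms has

$$q=km+k-1$$

unknowns, namely their positions and weights. For $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ put

$$\mathsf T_{\boldsymbol\theta}g=\big((\nabla g(\theta_j))_{j\le k},\ (g(\theta_j)-g(\theta_1))_{2\le j\le k}\big)\in\mathbb R^q.$$

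Pontryagin's condition gives the $q$ equations $\mathsf T_{\boldsymbol\theta}h_t=0$. For $k\ge3$, Goh's condition gives one more at every depth. To turn this count into a proof we proceed in three steps:

1. show that $k$ is finite;
2. show that a generic $\rho$ admits no formal solution of the $q+1$ equations;
3. construct a formal solution from a minimizer with $k\ge3$ atoms.

### 5.1 Finiteness of the support

**Lemma 5.1.** *There is a dense $G_\delta$ set $\mathcal G_0\subset\mathcal C$ with the following property. Let $\rho\in\mathcal G_0$ and $t\in[0,T]$, let $F$ be analytic near $\bar\theta\in\mathbb R^m$, and put $h=F-\rho(t,\bullet)$. Then for some $c,r>0$,*

$$|\nabla h(\theta)|\ge c|\theta-\bar\theta|^r\quad\text{near }\bar\theta. \tag{5.1}$$

*Proof.* For $M\in\mathbb N$, let $\mathcal A_M$ be the set of $\rho$ for which there are $t$, a point $|\bar\theta|\le M$, and a power series $F$ with coefficients $|F_\beta|\le M^{|\beta|+1}$, such that the Taylor polynomial of degree $r$ of $F-\rho(t,\bar\theta+\bullet)$ lies in $Z_r$ for every $r$. The triples $(t,\bar\theta,F)$ range over a compact set, so $\mathcal A_M$ is closed. By Lemma 3.4 it suffices to show that its interior is empty.

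Fix $\rho_0\in\mathcal C$ and $n\in\mathbb N$. Let $Z_r'$ be the projection of $Z_r$ onto the terms of degrees $n+1,\dots,r$. For large $r$ its codimension exceeds $m$. Trigonometric polynomials of a fixed high degree realize every $r$-jet at every point. By Lemma 3.3 there is one, $\chi$, whose Taylor terms of these degrees avoid $\overline{Z'_r}$ at every point. By periodicity they stay at a positive distance from it.

Suppose that $\rho_\tau=\rho_0+\tau^n\chi(\theta/\tau)\in\mathcal A_M$. Apply $h\mapsto-\tau^{-n}h(\tau\,\bullet)$ to the corresponding element of $Z_r$. In degrees above $n$, the contributions of $F$ and $\rho_0$ are $O(\tau)$. So the Taylor terms of $\chi$ at $\bar\theta/\tau$ are within $O(\tau)$ of $Z_r'$, which is impossible for small $\tau$. Since $\rho_\tau\to\rho_0$ in $C^{n-1}$ and $n$ is arbitrary, $\rho_0$ is not an interior point. ∎

### 5.2 Formal solutions

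Fix $k\ge3$. We use the *letters* $D_1,\dots,D_k$ and $\partial_1,\dots,\partial_{km}$, the latter indexed by the coordinates of $\boldsymbol\theta$. For every word $\mathsf w$ in these letters, possibly empty, and every $j\le k$, introduce indeterminates $\mathsf wH_j$ and $\mathsf w\rho_j$. Let $\mathcal R$ be the polynomial ring over $\mathbb Q$ in these indeterminates. It is countable. Each letter acts on $\mathcal R$ as a derivation, by being prefixed to words.

Given a minimizer, we interpret the elements of $\mathcal R$ as functions of $(t,\boldsymbol\theta)$. In both of the following rules, $\partial_i$ acts as a partial derivative.

- For $\mathsf w\rho_j$, apply $\mathsf w$ to $\rho(t,\theta_j)$, with every $D_l$ acting as $\partial_t$.
- For $\mathsf wH_j$, apply $\mathsf w$ to $H_{\theta_j}(x,p)$, with $D_l$ acting as $\{H_{\theta_l},\bullet\}$, and integrate against $\gamma_t$.

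In the second rule every letter is a first-order operator with analytic coefficients. At a given $(t,\boldsymbol\theta)$, Cauchy's estimates therefore give a constant $M$ such that

$$|\mathsf wH_j|\le M\,(M|\mathsf w|)^{|\mathsf w|}\quad\text{for all }\mathsf w,j, \tag{5.2}$$

where $|\mathsf w|$ is the length and $0^0=1$.

Let $\mathbf E\in\mathcal R^q$ be the vector expressing $\mathsf T_{\boldsymbol\theta}h_t$. Let $\Omega=D_1H_2+D_2H_3+D_3H_1$, which expresses $\Omega_t(\theta_1,\theta_2,\theta_3)$. Both are linear in the indeterminates.

**Definition 5.2.** A *scheme* consists of:

- integers $k\ge3$ and $M\ge1$, and a nonzero $Q\in\mathcal R$;
- a derivation $\mathcal D=\sum_{\mathsf a}Y_{\mathsf a}\,\mathsf a$, summed over the letters, with $Y_{\mathsf a}\in\mathcal R[1/Q]$ and $\sum_jY_{D_j}=1$;
- an element $\Omega'$ obtained by applying finitely many $\partial_i$ to $\Omega$, and one letter $\partial_*$ among the $\partial_i$.

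We say that $\rho$ *fits* the scheme if there are $t\in[0,T]$, points with $|\theta_j|\le M$ and $|\theta_j-\theta_l|\ge1/M$ for $j\ne l$, and real values of the $\mathsf wH_j$ obeying (5.2), such that

$$|Q|\ge\frac1M,\qquad|\partial_*\Omega'|\ge\frac1M,\qquad\mathcal D^l\mathbf E=0,\quad\mathcal D^l\Omega'=0\quad(l\ge0). \tag{5.3}$$

Here the $\mathsf w\rho_j$ take their true values at $(t,\boldsymbol\theta)$.

There are countably many schemes. The definition does not mention the network, the loss or the data, which is why one set $\mathcal G$ will serve for all of them.

**Lemma 5.3.** *The set of $\rho$ that fit a given scheme is closed and nowhere dense in $\mathcal C$.*

*Proof.* The admissible $t$, $\boldsymbol\theta$ and values range over a compact metrizable set, and each condition in (5.3) is closed. So the set is closed.

Fix $\rho_0\in\mathcal C$. Let $n\ge1$ be at least the length of every word occurring in $Q$ and in the $Y_{\mathsf a}$. We shall find $\chi$ such that

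$$\rho_\tau(t,\theta)=\rho_0(t,\theta)+\tau^n\chi(t/\tau,\theta)$$

does not fit for small $\tau>0$. This suffices, since $\rho_\tau\to\rho_0$ in $C^{n-1}$ and $n$ can be arbitrarily large.

*Step 1: a thin set.* We work with power series in $s$ modulo $s^{r+1}$. For a family $y=(y_{\mathsf a})$ of series, define iterated integrals by

$$I_\emptyset(y)=1,\qquad I_{\mathsf{wa}}(y)=\int_0^sy_{\mathsf a}\,I_{\mathsf w}(y).$$

They depend only on the first $r$ coefficients of each $y_{\mathsf a}$. Let $Z\subset\mathbb R^{q(r+1)}$ be the set of all sums $\sum_{|\mathsf w|\le n}A_{\mathsf w}I_{\mathsf w}(y)$, where $A_{\mathsf w}\in\mathbb R^q$ and $y$ satisfies

$$\sum_jy_{D_j}=1,\qquad\sum_{1\le|\mathsf w|\le n}B_{\mathsf w}I_{\mathsf w}(y)=0 \tag{5.4}$$

for some real numbers $B_{\mathsf w}$ with $B_{\partial_*}\ne0$. This set is semialgebraic.

Consider the coefficient of $s^{l+1}$ in the second equation of (5.4). It contains the $l$-th coefficient of $y_{\partial_*}$ with the factor $B_{\partial_*}/(l+1)$, and otherwise only earlier coefficients of $y_{\partial_*}$. Thus $y_{\partial_*}$ is determined recursively by the $B_{\mathsf w}$ and the other components.

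Of the $km+k$ components of $y$, only $q-1$ remain free. Hence

$$\dim Z\le(q-1)r+C_n,$$

where $C_n$ counts the entries of the $A_{\mathsf w}$ and $B_{\mathsf w}$ and does not depend on $r$. Fix $r$ so large that $\operatorname{codim}Z>km+1$.

*Step 2: choice of $\chi$.* Let $c_\chi(s_0,\boldsymbol\theta)\in\mathbb R^{q(r+1)}$ be the Taylor polynomial of $s\mapsto\mathsf T_{\boldsymbol\theta}\chi(s_0+s,\bullet)$. Let $\mathcal X$ be spanned by the products of a trigonometric polynomial in $s$, a polynomial in $\theta$, and $e^{-|\theta|^2}$, with a large fixed bound on the degrees.

By Hermite interpolation, $\chi\mapsto c_\chi(s_0,\boldsymbol\theta)$ is surjective whenever the $\theta_j$ are distinct. Lemma 3.3, periodicity and compactness give $\chi\in\mathcal X$ and $c_0>0$ such that

$$\operatorname{dist}\big(c_\chi(s_0,\boldsymbol\theta),Z\big)\ge c_0 \tag{5.5}$$

for all $s_0$ and all $\boldsymbol\theta$ allowed in Definition 5.2.

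*Step 3: expansion.* Suppose that $\rho_\tau$ fits, and write $\langle f\rangle$ for the value of $f\in\mathcal R[1/Q]$. Put

$$\hat f(s)=\sum_l\frac{(\tau s)^l}{l!}\langle\mathcal D^lf\rangle.$$

The map $f\mapsto\hat f$ is a ring homomorphism, and $\hat f'=\tau\sum_{\mathsf a}\hat Y_{\mathsf a}\,\widehat{\mathsf af}$. Iteration gives the Chen–Fliess expansion [14]

$$\hat f=\sum_{|\mathsf w|\le r}\tau^{|\mathsf w|}\langle\mathsf wf\rangle\,I_{\mathsf w}(\hat Y)\pmod{s^{r+1}}. \tag{5.6}$$

Below, $O(\cdot)$ refers to coefficients of degree at most $r$ as $\tau\to0$. It is uniform over the choices allowed in Definition 5.2.

We first show that $\hat Y=O(1)$. Give $\mathsf w\rho_j$ the weight $(|\mathsf w|-n)_+$ and $\mathsf wH_j$ the weight zero. A monomial of weight $l$ has value $O(\tau^{-l})$. The elements $Q$ and $Y_{\mathsf a}$ involve only indeterminates of weight zero, and each letter raises the weight by at most one. So $\mathcal D^lY_{\mathsf a}$ is a polynomial of weight at most $l$ divided by a power of $Q$. Since $|\langle Q\rangle|\ge1/M$, the bound follows.

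Now apply (5.6) to $\mathbf E$ and separate the contribution of $\tau^n\chi(t/\tau,\theta)$. A word containing some $\partial_i$ contributes $O(\tau^{n+1})$ to it. The iterated integrals of the words of length $l$ in $D_1,\dots,D_k$ sum to $s^l/l!$, because $\sum_j\hat Y_{D_j}=1$. By (5.3), $\hat{\mathbf E}=0$, so

$$\tau^nc_\chi(t/\tau,\boldsymbol\theta)=\sum_{|\mathsf w|\le n}\tau^{|\mathsf w|}A_{\mathsf w}I_{\mathsf w}(\hat Y)+O(\tau^{n+1}). \tag{5.7}$$

Here $A_{\mathsf w}=O(1)$ is the value of $\mathsf w\mathbf E$ with $\rho_0$ in place of $\rho_\tau$.

The element $\Omega'$ contains no $\mathsf w\rho_j$. Since $\hat\Omega'=0$ and $\langle\Omega'\rangle=0$, (5.6) gives

$$\sum_{1\le|\mathsf w|\le n}\tau^{|\mathsf w|-1}\langle\mathsf w\Omega'\rangle\,I_{\mathsf w}(\hat Y)=O(\tau^n). \tag{5.8}$$

All coefficients here are bounded, and $|\langle\partial_*\Omega'\rangle|\ge1/M$. By the recursion of Step 1, we can change $\hat Y_{\partial_*}$ by $O(\tau^n)$ so that the left side of (5.8) vanishes. The new family satisfies (5.4).

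This change alters the sum in (5.7) by $O(\tau^{n+1})$, because the term of the empty word is unaffected. Dividing (5.7) by $\tau^n$ gives

$$\operatorname{dist}\big(c_\chi(t/\tau,\boldsymbol\theta),Z\big)=O(\tau).$$

For small $\tau$ this contradicts (5.5). ∎

### 5.3 Proof of the main theorem

*Proof of Theorem 1.5.* Let $\mathcal G$ be the set of $\rho\in\mathcal G_0$ that fit no scheme. By Lemmas 5.1 and 5.3 and Baire's theorem, it is a dense $G_\delta$ set.

Let $\rho\in\mathcal G$. A minimizer exists by Lemma 3.1; let $\vartheta$ be any minimizer. By (5.1), the critical points of $h_t$ are isolated. Lemma 3.2 and Proposition 4.1 then show that $\operatorname{supp}\vartheta_t$ is finite for a.e. $t$.

Suppose that the conclusion fails. Then there are $k\ge3$ and an uncountable set $E\subset(0,T)$ such that, for $t\in E$:

- $\vartheta_t=\sum_{j\le k}u_j(t)\delta_{\theta_j(t)}$ with distinct points and positive weights;
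- the conclusions of Proposition 4.1 hold;
- $\frac1s\int_t^{t+s}\vartheta_{t'}\,dt'\to\vartheta_t$ narrowly as $s\to0$.

For $t\in E$ the function $h_t$ has several maximizers, so it is not strictly concave. Since $\epsilon>\sup\|\nabla_\theta^2\rho\|$, Lemma 4.2 gives $\Omega_t\not\equiv0$.

By (4.1) and the third property, every $f\in\mathcal R$ is differentiable at $(t,\boldsymbol\theta(t))$, with

$$df=\Big(\sum_ju_j(t)D_jf\Big)dt+\sum_i(\partial_if)\,d\boldsymbol\theta_i. \tag{5.9}$$

For a finite set $S\subset\mathcal R$, let $\Gamma_S$ be the set of points $(t,\boldsymbol\theta(t))$, $t\in E$, at which all elements of $S$ vanish. There are countably many $S$, and each $\Gamma_S$ has at most countably many isolated points. So we can fix $t\in E$ such that $(t,\boldsymbol\theta(t))$ is not an isolated point of any $\Gamma_S$. Write $\langle f\rangle$ for the value at this point, and let $\mathcal I=\{f\in\mathcal R:\langle f\rangle=0\}$.

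**Claim 5.4.** *There are $Q\notin\mathcal I$ and a derivation $\mathcal D$ as in Definition 5.2 such that $\langle\mathcal D^lf\rangle=0$ for all $f\in\mathcal I$ and $l\ge0$.*

*Proof.* Consider the linear system

$$\sum_{\mathsf a}y_{\mathsf a}\langle\mathsf af\rangle=0\quad(f\in\mathcal I) \tag{5.10}$$

for $y\in\mathbb R^{km+k}$. Its coefficients lie in the field $\mathbb K\subset\mathbb R$ generated by the values of $\mathcal R$.

Any solution with entries in $\mathbb K$ can be written as $y_{\mathsf a}=\langle Y_{\mathsf a}\rangle$, with $Y_{\mathsf a}\in\mathcal R[1/Q]$ and $Q\notin\mathcal I$. By (5.10) and the quotient rule, $\mathcal D=\sum Y_{\mathsf a}\mathsf a$ preserves the set of elements of $\mathcal R[1/Q]$ with value zero. Hence

$$\langle\mathcal D^lf\rangle=0\quad(f\in\mathcal I,\ l\ge0). \tag{5.11}$$

It remains to find a solution with $\sum_jy_{D_j}=1$. A real solution suffices, since a linear system over $\mathbb K$ that is solvable over $\mathbb R$ is solvable over $\mathbb K$. We may then choose $Y_{D_k}=1-\sum_{j<k}Y_{D_j}$.

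The system (5.10) is equivalent to its restriction to some finite $S\subset\mathcal I$. Our point belongs to $\Gamma_S$ and is not isolated in it. Taking a limit of normalized secants and using (5.9), we obtain $(\dot t,\dot{\boldsymbol\theta})\ne0$ such that

$$y_{D_j}=\dot t\,u_j(t),\qquad y_{\partial_i}=\dot{\boldsymbol\theta}_i$$

solves (5.10). If $\dot t\ne0$, we divide by $\dot t$ and are done.

If $\dot t=0$, there is a nonzero solution over $\mathbb K$ with all $y_{D_j}=0$. Choose $Y_{D_j}=0$. Then, at the fixed depth $t$, the derivation $\mathcal D$ is a smooth vector field that does not vanish at $\boldsymbol\theta(t)$. Let $s\mapsto\tilde{\boldsymbol\theta}(s)$ be its integral curve from that point. Since the entries of $\mathbf E$ lie in $\mathcal I$, (5.11) shows that each $\nabla h_t(\tilde\theta_j(s))$ vanishes to infinite order at $s=0$. But $\tilde\theta_j'(0)\ne0$ for some $j$, which contradicts (5.1). ∎

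We return to the theorem. The analytic function $\Omega_t$ vanishes at our point but not identically. So there are an iterated partial derivative $\Omega'$ of $\Omega$ and a letter $\partial_*$ with $\Omega'\in\mathcal I$ and $\partial_*\Omega'\notin\mathcal I$. By Claim 5.4 and (5.2), for large $M$ the function $\rho$ fits the scheme $(k,M,Q,\mathcal D,\Omega',\partial_*)$. This contradicts $\rho\in\mathcal G$. ∎

*Proof of Corollary 1.6.* For a minimizer $\vartheta$, let $\theta_t^\pm$ be the lexicographically largest and smallest points of its support. They are measurable, and bounded by Lemma 3.2. So $\vartheta$ has the gated form.

Ordinary controls with values in a closed ball are narrowly dense among the Young measures on that ball [26, Chapter IV]. By the proof of Lemma 3.1, $J$ is continuous on this set. This proves 1.

For 2, Lemma 3.1 gives a subsequence that converges to a minimizer. Each term of $J$ is lower semicontinuous and their sum converges, so the second moments converge. Narrow convergence with a fixed marginal in $t$, together with convergence of second moments, allows integrands that are measurable in $t$, continuous in $\theta$ and of quadratic growth. Apply this to $\min_\pm|\theta-\theta^\pm_t|^2$. ∎

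**Remark 5.5.** The growth bounds in Assumption 1.3 were used only in Section 3.1. Without them, the bound of two atoms still holds for every minimizer whose supports and trajectories are bounded. In this form it covers softplus, SiLU and GELU.

## 6 Plain Weight Decay and Generic Neurons

For finite data the state is finite-dimensional, and formal solutions can be replaced by analytic ones.

### 6.1 Two lemmas

The first lemma is in the spirit of Sussmann's regularity theorem [23].

**Lemma 6.1.** *Let $f,g$ be analytic on an open set $\mathcal U\subset\mathbb R^n\times\mathbb R^{n'}$, and let $z:[0,T]\to\mathbb R^n$. Suppose that, for uncountably many $t$, the curve $z$ is differentiable at $t$ and there is $\alpha(t)$ with*

$$(z,\alpha)\in\mathcal U,\qquad\dot z=f(z,\alpha),\qquad g(z,\alpha)=0. \tag{6.1}$$

*Then (6.1) has an analytic solution on some interval.*

*Proof.* Call a set *large* if it contains $(z(t),\alpha(t))$ for uncountably many of these $t$. Let $\mathcal M\subset\mathcal U$ be a large connected analytic submanifold of least dimension.

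The zeros of a nonzero analytic function on a connected manifold are covered by countably many analytic hypersurfaces, because at each zero some partial derivative vanishes with nonzero gradient. Hence an analytic function on a connected open part of $\mathcal M$ vanishes identically if its zero set is large.

In particular $g=0$ on $\mathcal M$, and the set where the projection $(z,\alpha)\mapsto z$ has less than maximal rank on $\mathcal M$ is not large. By the rank theorem we may shrink $\mathcal M$, keeping it large and connected, so that it projects onto a submanifold $\mathcal N=\{\psi=0\}$ and has an analytic section $\iota:\mathcal N\to\mathcal M$. Here $\psi$ is an analytic submersion.

All but countably many of the times at which $\mathcal M$ is visited are accumulation points of such times. At these times $D\psi(z)\dot z=0$. Thus $D\psi\,f=0$ on a large set, and hence on $\mathcal M$. So $f\circ\iota$ is tangent to $\mathcal N$. The image under $\iota$ of any of its integral curves solves (6.1). ∎

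**Lemma 6.2.** *Let $\mathcal N\subset\mathbb R^A$ be open, and let $\xi_1,\dots,\xi_K:\mathcal N\to\mathbb R^{d+m}$ be smooth with pairwise distinct values. Let $j(\alpha)$ list the jets of $G$, of a fixed order, at the points $\xi_i(\alpha)$. Let $\Phi$ be a fixed smooth vector-valued function of $\alpha$ and of such a list. Almost surely, $\operatorname{rank}D\Phi\le A$ at every zero of $\Phi$ of the form $(\alpha,j(\alpha))$.*

*Proof.* Let $\mathbf g$ collect the $g_\beta$ up to a large degree, and condition on the others. By Hermite interpolation, $(\alpha,\mathbf g)\mapsto(\alpha,j(\alpha))$ is a submersion. So the pairs $(\alpha,\mathbf g)$ at which $\Phi$ vanishes with rank greater than $A$ lie in countably many submanifolds of codimension $A+1$. Their projections to the space of $\mathbf g$ are null. ∎

### 6.2 Proof of Theorem 1.8

Almost surely $|g_\beta|\le C(1+|\beta|)$, so $G$ is entire. Moreover, $\sup_se^{-s^2}|s|^n\le2^{-n/2}\sqrt{n!}$, so the series for $|\theta|^2G$ and its first derivatives converge uniformly. Thus $v$ satisfies Assumption 1.3, and minimizers exist.

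Let $x_1(t),\dots,x_N(t)$ be the trajectories of the distinct inputs. They remain distinct. Let $p_i(t)$ be the sum of the costates of the samples with the $i$-th input, weighted by their masses. Since $\lambda=0$, the vector $z=(x_i,p_i)_i$ follows the $\vartheta_t$-average of the Hamiltonian vector fields $\vec{\mathbf H}_\theta$ of

$$\mathbf H_\theta(z)=\sum_ip_i\cdot v(x_i,\theta)-\frac\epsilon2|\theta|^2.$$

Note that $\mathbf H_0=0$ and $h_t(\theta)=\mathbf H_\theta(z(t))$.

*Step 1: an analytic arc.* Suppose that the support contains three nonzero points on a non-null set of depths. On the support $\mathbf H_\theta\ge\mathbf H_0=0$, so $\sum_ip_i\cdot\dot x_i>0$ at almost all of these depths. By Carathéodory's theorem,

$$\dot z=\sum_{j\le k}u_j\vec{\mathbf H}_{\theta_j}(z),\qquad\sum_ju_j>0, \tag{6.2}$$

for finitely many distinct nonzero points $\theta_j$ of the support. Adding points with weight zero, we may assume $k\ge3$. One value of $k$ occurs uncountably often.

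Apply Lemma 6.1 to (6.2), with the equations

$$\nabla_\theta\mathbf H_{\theta_j}=0,\qquad\mathbf H_{\theta_j}=\mathbf H_{\theta_1},\qquad\omega_{jl}+\omega_{ln}+\omega_{nj}=0,\qquad\text{where }\omega_{jl}=\{\mathbf H_{\theta_j},\mathbf H_{\theta_l}\},$$

which hold by Proposition 4.1. Let $\mathcal U$ be defined by the strict inequalities and distinctness conditions above. We obtain an analytic solution. After a change of time, $\sum_ju_j=1$. After relabelling and shortening the interval, $p_1\cdot\dot x_1>0$ throughout.

Differentiating $\mathbf H_{\theta_j}=\mathbf H_{\theta_1}$ shows that $\sum_nu_n\omega_{nj}$ does not depend on $j$. Multiplying the cyclic identity by $u_n$ and summing over $n$ then gives $\omega_{jl}=0$ for all $j,l$.

*Step 2: the equations.* Put $v_j=v(x_1,\theta_j)$. We keep the $km+k-1$ equations

$$\nabla_\theta\mathbf H_{\theta_j}=0\quad(j\le k),\qquad\omega_{1j}=0\quad(2\le j\le k),$$

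and add one more. After shifting time and relabelling, one of two cases occurs.

- **(a)** The vectors $v_1,v_2$ are independent at time $0$. We add $\omega_{23}=0$.
- **(b)** At all times the $v_j$ are parallel, and $v_1\ne0$ at time $0$. Since $d\ge2$, some coordinate $2$-form $\mathsf A$ has $\mathsf A(v_1,\bullet)\ne0$ at that time. We add $\frac d{dt}\mathsf A(v_1,v_2)=0$.

Regard these $km+k$ expressions as functions of $z,u,\theta_j,\dot\theta_j$ and of the values and first derivatives of $v$ at the points $(x_i,\theta_j)$. Let $\Lambda$ be their derivative, at time $0$, with respect to the matrices $Dv(x_1,\theta_j)$.

We claim that $\Lambda$ is surjective. Write the variations of these matrices as $L_j=(L_j^x,L_j^\theta)$. Then $\nabla_\theta\mathbf H_{\theta_j}$ varies by $(L^\theta_j)^\top p_1$, which can be prescribed arbitrarily. Fix the $L^\theta_j$ accordingly and put $L^x_1=0$. The function $\omega_{jl}$ varies by $p_1\cdot(L_l^xv_j-L^x_jv_l)$. In particular $\omega_{1j}$ varies by $p_1\cdot L_j^xv_1$.

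In case (a), the vectors $L^x_jv_1$ for $j\ge2$, and $L^x_3v_2$, can be chosen independently. This proves the claim.

In case (b), $\dot x_1=cv_1$ with $c\ne0$, and $p_1\cdot v_1\ne0$. The added expression varies by $c\,\mathsf A(v_1,L^x_2v_1)$ plus terms already fixed. The covectors $p_1$ and $\mathsf A(v_1,\bullet)$ are independent, because both are nonzero and only the second annihilates $v_1$. So the claim holds in this case too.

*Step 3: counting.* Let $\alpha$ list $\epsilon$, $\delta$, $z(0)$, and the Taylor coefficients up to order $r+1$ of $\theta_1,\dots,\theta_k,u_1,\dots,u_{k-1}$. It has

$$A=2Nd+2+(km+k-1)(r+2)$$

entries. Let $\Phi$ list the Taylor coefficients up to order $r$ of the $km+k$ expressions along the solution of (6.2). This is a smooth function of $\alpha$ and of the $(r+1)$-jets of $G$ at the distinct points $(x_i(0),\theta_j(0))$. Our arc is a zero of $\Phi$.

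We show that $D\Phi$ is surjective there. Since $\delta|\theta_j|^2\ne0$, the jets of $v$ at these points can be varied freely. The curve $\xi_j(t)=(x_1(t),\theta_j(t))$ has nonzero velocity, so there is a linear form $\pi_j$ with $\pi_j(\dot\xi_j(0))=1$. For $0\le l\le r$, vary the jet at $\xi_j(0)$ by the homogeneous polynomial

$$\zeta\mapsto\pi_j(\zeta)^lL_j\zeta-\frac l{l+1}\pi_j(\zeta)^{l+1}L_j\dot\xi_j(0),\qquad\zeta=\xi-\xi_j(0).$$

Along $\xi_j(t)$, its value is $O(t^{l+1})$ and its derivative is $t^lL_j+O(t^{l+1})$. By (6.2), the resulting variation of $z$ is $O(t^{l+1})$. So the expressions vary by $t^l\Lambda(L_1,\dots,L_k)+O(t^{l+1})$. This is a triangular system with surjective diagonal blocks, and hence

$$\operatorname{rank}D\Phi=(km+k)(r+1).$$

For large $r$ this exceeds $A$. Only countably many maps $\Phi$ occur, and none depends on the loss, the labels, the masses or $T$. By Lemma 6.2, almost surely no such arc exists. ∎

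## 7 Conclusion

We have shown that the mean-field ODE-Net is generically a very narrow network. After a generic smooth perturbation of the weight decay, all its minimizers have at most two atoms at almost every depth, for all compactly supported data. A gated pair of networks therefore attains the infimum of the nonlinear learning problem. For finite data and $d\geq2$, with plain weight decay alone, the same bound on nonzero atoms holds for a randomly perturbed neuron.

### 7.1 For unperturbed and nonsmooth networks

Our theorems say nothing about $\rho=0$ with a prescribed neuron such as $a\tanh(w\cdot x+b)$. There one must at least identify neurons that define the same field, and allow for neurons whose flows commute. It is natural to ask whether a generic choice of the *data* can then replace our perturbations.

ReLU is not covered, because we differentiate the network arbitrarily often. Finally, we give no bound on how often the two neurons change with depth. Such a bound would be needed to transfer the results quantitatively to ResNets of finite depth.

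## Appendix A. Sharpness

The following example is a stable version of Bolza's classical problem.

*Proof of Proposition 1.7.* Let $d=2$, $\theta=(\kappa,a,w,b)\in\mathbb R^6$, $\epsilon=2/e$, and

$$v(x,\theta)=\big(\kappa,\ e^{-\kappa^2}-\cos x_1\big)+\eta\,a\tanh(w\cdot x+b).$$

Take a single sample with input $0$, and a smooth nonnegative loss equal to $1+x_2$ near $0$. Assumptions 1.3 and 1.4 hold for $\eta\ne0$.

Let $T$, $|\eta|$ and $\|\rho\|_{C^3}$ be small, and suppose that an ordinary minimizer exists. Comparison with $\theta=0$ gives $\int|\theta_t|^2dt\le C$. Hence

$$|X_t|\le C\sqrt T,\qquad P_T=(0,-1),\qquad|P_t-P_T|\le C(T+|\eta|).$$

So $z=(X,P)$ stays near $z_*=(0,(0,-1))$.

For $\eta=0$, the function $H_\theta(z_*)=1-e^{-\kappa^2}-|\theta|^2/e$ has exactly two maximizers, $(\pm1,0,0,0)$, and both are nondegenerate. By coercivity and the implicit function theorem, every maximizer of $H_\theta(z)-\rho(t,\theta)$ lies on one of two smooth branches of local maximizers. Let $H_\pm(t,z)$ be the values on these branches. They depend continuously, in $C^2$, on $(\eta,\rho)\in\mathbb R\times C^3$.

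Put $\varphi(t)=(H_+-H_-)(t,z(t))$. By Proposition 4.1, at a.e. $t$ the curve $z$ follows the Hamiltonian field of $H_\varsigma$, for a sign $\varsigma=\varsigma(t)$ with $\varsigma\varphi\ge0$. For either sign,

$$\dot\varphi=\psi(t,z),\qquad\psi=\partial_t(H_+-H_-)+\{H_-,H_+\}.$$

Thus $\varphi\in W^{2,\infty}$ and $\ddot\varphi=\partial_t\psi+\{H_\varsigma,\psi\}$.

For $\eta=0$ and $\rho=0$, we have $H_\pm=g(\pm p_1,p_2)-p_2\cos x_1$ for a smooth $g$. The maximizers are $\kappa_\pm(p)=\partial_{p_1}H_\pm$, and

$$\psi=-p_2(\kappa_+-\kappa_-)\sin x_1,\qquad\{H_\pm,\psi\}(z_*)=\pm2.$$

Consequently $\varsigma\ddot\varphi\ge1$ a.e. when $T$, $\eta$ and $\rho$ are small.

Since $\ddot\varphi=0$ a.e. on $\{\varphi=0\}$, that set is null. So $|\varphi|''\ge(\operatorname{sgn}\varphi)\ddot\varphi\ge1$ in the sense of distributions, which implies

$$|\varphi(T)|+T|\dot\varphi(0)|\ge T^2/2.$$

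Now fix $T$. For $\eta=0$ and $\rho=0$, the function $H_+-H_-$ vanishes where $p_1=0$, and $\psi$ vanishes where $x_1=0$. Since $P_T=(0,-1)$ and $X_0=0$, the left side tends to zero as $(\eta,\rho)\to0$. This is a contradiction for a small fixed $\eta\ne0$ and all sufficiently small $\rho$. ∎
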